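# The Sample Complexity of Linear Best-Arm Identification Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which function of the arm set of a linear bandit gives the number of samples needed to find an ε-best arm. In dimension $d$, the Gaussian width determines this number within a factor $O(\sqrt d)$. We prove that approximating it within $d^{1/2-\eta}$ is PSPACE-hard for every $\eta>0$, even when linear optimization over the arms takes polynomial time. Hence, unless PSPACE equals the polynomial hierarchy, no expression with a fixed number of maxima, minima and expectations improves the exponent $1/2$, and no efficient strategy is near-optimal on all arm sets. The minimax regret is also PSPACE-hard to approximate within a polynomial factor. Finally, with no complexity assumption, we show that strategies with $d^{\Omega(1)}$ phases can lose a factor $d^{1/2-\eta}$ against fully adaptive ones.

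## 1 Introduction

When the arms of a bandit are independent, the cost of identifying the best one is governed by explicit functions of the gaps. The gap-entropy conjecture, which describes this cost at every confidence level, was recently settled [2].

In a linear bandit the arms are vectors in $\mathbb R^d$, and one pull carries information about all of them. Soare, Lazaric and Munos [23] asked for the corresponding measure of complexity. They proposed a min–max design value $H_{\rm LB}$, together with static and phased allocation strategies. Their quantity gives the right answer as the error probability tends to zero [9, 13]. At a fixed error probability it can be too small by a factor of order $d$ [7]. Katz-Samuels et al. [14] bounded the missing term by a Gaussian width. Maiti, Xu and Jamieson [16] proved that a Gaussian width gives the minimax complexity of static designs on every arm set. They also found a set on which adaptive sampling is polynomially better.

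This leaves open the complexity of a given arm set under adaptive sampling. The analogous question for regret is also open [15], and the general bounds based on the decision-estimation coefficient [10] do not match.

We show that, under a standard complexity assumption, no characterization of the usual kind exists. Our arm sets are unions of slightly deformed Euclidean balls. Whether they need about $d/\varepsilon^2$ or about $d^{3/2}/\varepsilon^2$ samples depends on the truth of an arbitrary quantified Boolean formula.

The closest impossibility results concern general reward classes. There, learnability can be independent of ZFC [12], is not captured by a combinatorial dimension, and can be NP-hard to achieve [5]. Those arguments rely on a specially designed class of reward functions. Here the rewards are linear, the parameter is an arbitrary vector, and the noise is standard Gaussian.

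## 2 Preliminaries

**The setting.** The arm set $\mathcal X$ is compact and spans $\mathbb R^d$. Pulling $x$ returns $x^\top\theta$ plus independent $\mathcal N(0,1)$ noise. We write $|\cdot|$ for the Euclidean norm, and call $\theta$ *bounded* if $|x^\top\theta|\le1$ on $\mathcal X$.

A *description* of $\mathcal X$ is a polynomial-time program for linear optimization, padded to length at least $d$. Given a rational $\theta$ and a unary $j$, it outputs a point within $2^{-j}$ of a $2^{-j}$-optimal arm.

**The problem.** A strategy is *ε-correct* if, for every $\theta\in\mathbb R^d$, it stops and returns an ε-optimal arm with probability at least $9/10$. With $\tau$ the number of pulls, let
$$N^*(\mathcal X,\varepsilon)=\inf_{\varepsilon\text{-correct}}\ \sup_\theta\ \mathbb E_\theta\tau .$$
Define $N^*_J$ in the same way for strategies with at most $J$ *phases*. The pulls of a phase, and their number, are chosen from the rewards of earlier phases. Let ${\rm Reg}^*(\mathcal X,T)$ be the minimax expected regret over $T$ rounds and bounded $\theta$.

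**Technical tools.** We use four published results.

**Proposition 1 (norm estimation [16]).** For $\varepsilon,\delta\in(0,1)$, $O(n\log(2/\delta)/\varepsilon^2)$ pulls from the unit ball of $\mathbb R^n$ suffice to estimate $|\theta|$ within $\varepsilon$ with probability $1-\delta$.

**Proposition 2 (low-degree test [19]).** Let $p\ge10q$ be prime, and let $\chi_j\in\{0,\dots,p-1\}$ be the residue of $(-1)^j\binom{q+1}{j}$. Every polynomial $f:\mathbb F_p^m\to\mathbb F_p$ of degree at most $q$ satisfies
$$\sum_{j=0}^{q+1}\chi_jf(z+jz')=0.\tag{1}$$
If a function violates (1) on a fraction $\delta\le1/(2(q+2)^2)$ of the pairs $(z,z')$, then it differs from such a polynomial on at most a $2\delta$ fraction of the points.

**Proposition 3 (short proofs of proximity [4, 8]).** From a Boolean circuit of size $S$ one can build, in polynomial time, constraints on its input and on a proof of $S\,{\rm polylog}\,S$ bits, each reading $O(1)$ bits, with two properties.

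- Every accepted input has a proof satisfying all the constraints.
- An input at relative Hamming distance at least $\delta$ from all accepted inputs violates an $\Omega(\delta)$ fraction of them, whatever the proof.

For $a,b\in(\{0,1\}^\beta)^V$, let ${\rm IP}(a,b)\in\{0,1\}^V$ list the $V$ blockwise inner products modulo 2.

**Proposition 4 (junta theorem [11]).** There is $c_0>0$ such that the following holds for large $V$ and $\beta=\lceil100\log_2V\rceil$. For every $D$ and every product set $Q=Q_1\times Q_2$, there is a nonnegative combination $J$ of conjunctions of at most $D$ literals such that, for every $\zeta\in\{0,1\}^V$ and $(a,b)$ uniform in ${\rm IP}^{-1}(\zeta)$,
$$\big|\mathbb P((a,b)\in Q)-J(\zeta)\big|\le2^{-c_0\beta}J(\zeta)+2^{-c_0D\beta}.$$

## 3 The Complexity of an Arm Set

**The static benchmark.** For a design $\lambda$ on $\mathcal X$, let $\Lambda_\lambda=\mathbb E_\lambda xx^\top$. The Gaussian width is
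$$w(\mathcal X)=\inf_\lambda\ \mathbb E_{\xi\sim\mathcal N(0,I)}\max_{x\in\mathcal X}x^\top\Lambda_\lambda^{-1/2}\xi .$$
By [16], $N_1^*=O((d+w^2)/\varepsilon^2)$. The following elementary converse serves only to show that our exponents are sharp.

**Lemma 1.** For $d\ge3$, $N^*(\mathcal X,\varepsilon)=\Omega\big((d+w^2)/(\sqrt d\,\varepsilon^2)\big)$.

**The main result.**

**Theorem 1.** Fix $\eta>0$. There is a polynomial-time map from quantified Boolean formulas $\Psi$ to descriptions of arm sets $\mathcal X\subset\mathbb R^d$, with $d\ge|\Psi|$ a perfect square, such that for all $\varepsilon\le1/d$:

- if $\Psi$ is false, then $N^*(\mathcal X,\varepsilon)\le d^{1+\eta}/\varepsilon^2$ and ${\rm Reg}^*(\mathcal X,d^{3/2})\le d^{4/3+\eta}$;
- if $\Psi$ is true, then $N^*(\mathcal X,\varepsilon)\ge d^{3/2-\eta}/\varepsilon^2$ and ${\rm Reg}^*(\mathcal X,d^{3/2})\ge d^{3/2-\eta}$.

The bounds on $N^*$ also hold when $\theta$ is restricted to be bounded.

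For bounded $\theta$ and a given ε, the arm set can be replaced by a fine finite net. Indeed, moving each pulled or returned arm to a nearby net point changes the rewards and their law arbitrarily little.

**Consequences.** Let $z$ consist of a description and a rational ε. Call *expression* any quantity
$$\Gamma(z)=O^1_{u_1}\cdots O^j_{u_j}\ \varphi(z,u_1,\dots,u_j).$$
Here $j$ is fixed, each $O^i$ is a maximum, minimum or average over strings $u_i$ of polynomial length, and $\varphi$ is nonnegative, rational and computable in polynomial time. The strings may encode arms, designs, parameters or noise. Up to discretization, this is the shape of $H_{\rm LB}$, of $d+w^2$, and of the width in [14]. Taking a worst case over $\theta$ adds only one operator.

**Corollary 1.** Unless ${\rm PSPACE}={\rm PH}$, no expression satisfies $\Gamma\le N^*\le d^{1/2-\eta}\,\Gamma$ on all described arm sets. Likewise, none approximates ${\rm Reg}^*$ within $d^{1/6-\eta}$, with the horizon given in place of ε.

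**Corollary 2.** Unless ${\rm PSPACE}={\rm MA}$, no ε-correct strategy runs in time polynomial in the description length and $1/\varepsilon$ and satisfies $\sup_\theta\mathbb E_\theta\tau\le d^{1/2-\eta}N^*$ on all described arm sets.

By Lemma 1, the Gaussian width attains the exponent $1/2$ of Corollary 1. All proofs are in the appendices.

## 4 Arm Sets That Encode a Function

Fix a large integer $m$, to be chosen from $\eta$, and let $k$ grow. We write $A\lesssim B$ if $A\le k^CB$ for all $k\ge k_0(m)$, where **$C$ is an absolute constant, independent of $m$**.

Let $G:\{0,1\}^W\times\{0,1\}^W\to[0,1]$, with $k^m\le W\lesssim k^m$. Call a function *easy* if, for all $\alpha,\delta\in(0,1]$ and on every input, it can be estimated within $\alpha$ with probability $1-\delta$ by adaptively reading $\lesssim\alpha^{-2}\log(2/\delta)$ bits. Computation is unrestricted.

We turn $G$ into an arm set. The layout is the union of balls of [16]. The idea of transferring query bounds through a code that is both locally testable and locally decodable appears in [6].

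**The code.** Put $s=\lceil W^{1/m}\rceil$ and $q=ms$, and take a prime $p\in[10q,20q]$. Then $p\lesssim1$.

The *message* of a polynomial on $\mathbb F_p^m$ is the string recording which of the first $W$ points of $\{0,\dots,s-1\}^m$ give a nonzero value. By interpolation, every $a\in\{0,1\}^W$ is the message of some polynomial $f_a$ of degree at most $q$.

Let $n=2(p^m+1)$ and $\rho^2=2p^{m+2}$, so that $k^m\le n\lesssim k^m$. A vector $u\in\mathbb R^n$ has two halves. Each half has a coordinate $u_z$ for every $z\in\mathbb F_p^m$, and one spare coordinate.

Define a random $\omega\in\mathbb R^n$ as follows. Choose a half and $z,z'$ uniformly. With probability $1/2$ each, let $\omega^\top u$ be
$$\pi u_z\qquad\text{or}\qquad\frac\pi p\sum_{j=0}^{q+1}\chi_ju_{z+jz'} .$$
The function $t(e)=\mathbb E\sin^2(\rho\,\omega^\top e)$ is a smooth version of the test (1).

**Lemma 2.** Suppose $t(e)\le p^{-10}$, and let $u=\rho e$. For each half there is a unique polynomial $f$ of degree at most $q$ such that, for all but a $3p^{-3}$ fraction of the points $z$, $u_z$ is within $1/4$ of an integer congruent to $f(z)$. The pair ${\rm dec}(e)$ of messages of these polynomials is locally constant on $\{t\le p^{-10}\}$.

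**The arm set.** Let $\psi(y)=(1-2y)_+^3$ and $c=1/(3p^{25})$. Put
$$F(e)=\psi\big(p^{10}t(e)\big)\,G({\rm dec}(e)),\qquad h(\theta)=|\theta|\big(1+cF(\theta/|\theta|)\big),$$
with $F=0$ where $t>p^{-10}$, and $h(0)=0$.

**Lemma 3.**

(a) The function $cF$ is 1-Lipschitz, and $0\preceq\nabla^2h(\theta)\preceq(2/|\theta|)I$ for $\theta\ne0$. Thus $h$ is the support function of a convex body $K$ lying between the balls of radii 1 and 2.

(b) There are unit vectors $e(a,b)=(e^1(a),e^2(b))$ with $h(e(a,b))=1+cG(a,b)$.

(c) If $G$ is computable in polynomial time, then so are $h$ and $\nabla h$, to any precision.

Let $d=n^2$. The arm set $\mathcal X_G$ is the union of $n$ copies of $K$ placed in orthogonal blocks of $\mathbb R^d$. Its optimal value at $(\theta_1,\dots,\theta_n)$ is $\max_jh(\theta_j)$. In case (c) it has a description, since $\nabla h(\theta_j)$ is the best arm of block $j$.

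**Sample complexity.** If $G$ is easy, every block can be evaluated cheaply, and only one block has to be learned.

**Lemma 4.** If $G$ is easy, then $\lesssim d/\varepsilon^2$ pulls suffice to find an ε-optimal arm of $\mathcal X_G$ with probability $1-1/d$. This holds for all $\theta$ when $\varepsilon\le1/d$, and for bounded $\theta$ when $\varepsilon<1$.

For lower bounds, fix $\varepsilon\le c/4$ and $I\ge2$. Set
$$R=2\varepsilon/c,\qquad N_0=\lfloor I^2/(8R^2)\rfloor .$$
A *test* makes at most $N_0$ pulls in one copy of $K$, whose parameter is $R\,e(a,b)$, and then accepts or rejects.

**Lemma 5.** Let $\nu_0,\nu_1$ be laws of $(a,b)$ with $\nu_0(G\ne0)\le1/(100n)$ and $\nu_1(G\ne1)\le1/100$. Suppose that every test satisfies
$$\mathbb P_{\nu_1}(\text{accept})\ge\mathbb P_{\nu_0}(\text{accept})-1/10 .\tag{2}$$
Then every strategy that is ε-correct on bounded parameters has $\mathbb E_\theta\tau\gtrsim nI^2/\varepsilon^2$ for some bounded $\theta$. The same holds when both tests and strategies are limited to $J$ phases.

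To verify (2), we give the test more information. On pulling $x=(x^1,x^2)$, it sees $(x^1)^\top\theta^1$ and $(x^2)^\top\theta^2$ separately, each with independent $\mathcal N(0,1/2)$ noise. Their sum is an ordinary reward. We fix the test's internal randomness and pad it to exactly $N_0$ pulls with the zero arm. Let $Y$ be the resulting transcript. The next lemma bounds its Shtarkov integral [22].

**Lemma 6.** The density of $Y$ factors as $L_y(\theta)=L^1_y(\theta^1)L^2_y(\theta^2)$, and
$$\int\sup_{|\theta|\le R}L_y(\theta)\,dy\le e^I .$$
In particular, under any prior, the mutual information between $(a,b)$ and $Y$ is at most $I$.

## 5 Phased Allocation Strategies

The adaptive strategies of [23, 9, 14] run a sequence of static designs. In [23], phases were introduced to avoid a factor $\sqrt d$ in the confidence bounds for fully adaptive sampling. Taking $G$ to be pointer chasing shows that phases have a price of their own.

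**Theorem 2.** For every $\eta>0$ there is $\gamma>0$ such that, for infinitely many $d$, some $\mathcal X\subset\mathbb R^d$ satisfies, for all $\varepsilon\le1/d$ and $J\le d^\gamma$,
$$N^*(\mathcal X,\varepsilon)\le d^{1+\eta}/\varepsilon^2,\qquad N_J^*(\mathcal X,\varepsilon)\ge d^{3/2-\eta}/\varepsilon^2 .$$

By Lemma 1, a single phase never loses more than $O(\sqrt d)$. In the worst case, therefore, polynomially many phases are barely better than one.

## 6 Fully Adaptive Allocation Strategies

For Theorem 1 we need a polynomial-time function that is easy when $\Psi$ is false and hard when $\Psi$ is true.

**Arithmetization.** Let $\Psi$ be a quantified 3CNF with $v$ variables and size at most $k$. Set
$$\Delta=3k,\qquad D=k^m,\qquad D'=(2\Delta+1)D,\qquad M=10\Delta D' .$$
Take a prime field $\mathbb F$ of size between $2M$ and $4M$.

The proof of ${\rm IP}={\rm PSPACE}$ [20, 21] gives polynomials $P_0,\dots,P_\ell$ on $\mathbb F^v$ of degree at most $\Delta$, with $\ell=v(v+1)$. One starts from the arithmetized 3CNF $P_\ell$ and linearizes every variable before applying each quantifier. The polynomial $P_\ell$ can be evaluated efficiently, and $P_0$ is the constant truth value of $\Psi$. For $i<\ell$,
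$$P_i(x)=\Phi_i\big(x,P_{i+1}(x^{i,0}),P_{i+1}(x^{i,1})\big).\tag{3}$$
Here $x^{i,b}$ is $x$ with a specified coordinate $x_j$ set to $b$. The map $\Phi_i(x,y_0,y_1)$ is one of $y_0y_1$, $\ y_0+y_1-y_0y_1$, or $(1-x_j)y_0+x_jy_1$.

**An orientation that is visible only when $\Psi$ is false.** A *curve of order $E$* is a pair of polynomial maps $\gamma:\mathbb F\to\mathbb F^v$ and $y:\mathbb F\to\mathbb F$, with $\deg\gamma<E$ and $\deg y<\Delta E$. Its *table* lists $(\gamma(z),y(z))$ for $2\Delta D<z\le2\Delta D+M$.

A *stack* is a list of curves $(\gamma_i,y_i)_{i=1}^\ell$ of order $D'$. Its $i$-th curve is *honest* if $y_i=P_i\circ\gamma_i$.

For stacks $A$ and $B$, write $A\to B$ if the following conditions hold.

1. All curves of $A$ have order $D$, and its last curve is honest.
2. With $(\gamma_0^A,y_0^A)\equiv(0,1)$, for all $0\le i<\ell$, $1\le z\le\Delta D$ and $b\in\{0,1\}$,
$$\gamma^B_{i+1}(z+b\Delta D)=\gamma_i^A(z)^{i,b},\tag{4}$$
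$$y^A_i(z)=\Phi_i\big(\gamma^A_i(z),\,y^B_{i+1}(z),\,y^B_{i+1}(z+\Delta D)\big).\tag{5}$$

Checking $A\to B$ involves no $P_i$ other than $P_\ell$. Part (b) below uses hiding by random curves, as in [3].

**Lemma 7.**

(a) If $\Psi$ is false and $A\to B$, then $B$ has strictly more dishonest curves than $A$.

(b) If $\Psi$ is true, there is a random pair with $A\to B$ such that $B\to A$ has probability at most $2^{-D}$. Moreover, any $D$ table entries have the same joint law in $(A,B)$ as in $(B,A)$.

**A certificate that does not reveal the orientation.** An easy function must be estimated on every input, so the relation $\to$ has to be checked locally. A plain proof of it could reveal the orientation. We therefore encrypt the proof, using the orientation as the key. This adapts the cheat sheets of [1], with Maurer's cipher [17] in place of an address table.

Let $\sigma$ be a bit string formatted as the tables of $k$ pairs of stacks $(S_0,S_1)$, with numbers read modulo $|\mathbb F|$. It is *valid* if every pair satisfies $S_0\to S_1$ or $S_1\to S_0$. A pair's *key bit* is 0 if $S_0\to S_1$, and 1 otherwise.

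Call $\sigma$ *nearly valid* if it differs from some valid string in at most $M/10$ entries of each table. Distinct curves agree in fewer than $M/10$ entries. Hence Reed–Solomon decoding recognizes nearly valid strings and recovers their stacks and key bits in polynomial time.

Fast interpolation and multipoint evaluation give a circuit of size $\lesssim D$ for validity. A string that is not nearly valid has relative distance $\gtrsim1$ from every valid string. Proposition 3 thus gives proofs of length $\lesssim D$, and a number $\upsilon\gtrsim1$, such that any such string violates at least a $\upsilon$ fraction of the constraints.

Let $\kappa=\lfloor\sqrt k\rfloor$. Take a power of two $L\lesssim D$ that is at least $2D$ and exceeds the proof length by at least $\kappa$. The first $\kappa\log_2L\le k$ key bits define a key $s\in\mathbb Z_L^\kappa$.

The full input is $\zeta=(\sigma,U_1,\dots,U_\kappa,Z)$, where $U_i,Z\in\{0,1\}^{\mathbb Z_L}$. Its length $V$ satisfies $D\le V\lesssim D$. For any key $s$, define the plaintext
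$$\pi_s[j]=Z[j]\oplus U_1[j+s_1]\oplus\dots\oplus U_\kappa[j+s_\kappa].$$

Set ${\rm score}(s)=0$ unless $\pi_s$ starts with $\kappa$ zeros. If it does, read the following bits as a proof, let $\phi$ be the fraction of constraints violated, and set ${\rm score}(s)=(1-\phi/\upsilon)_+$. Finally, let $g(\zeta)$ be the score of the decoded key if $\sigma$ is nearly valid, and 0 otherwise. The function $g$ is computable in polynomial time from $\Psi$ and $\zeta$.

**Lemma 8.**

(a) If $\Psi$ is false, then $g$ is easy.

(b) If $\Psi$ is true, there are laws $\mu_0,\mu_1$ with $\mu_0(g\ne0)\le2^{-\kappa}$ and $\mu_1(g\ne1)\le k2^{-D}$, such that every conjunction $C$ of at most $D$ literals satisfies
$$\mu_1(C)\ge(1-D2^{-\kappa})\,\mu_0(C).$$

The arm set of Theorem 1 is $\mathcal X_G$ with $G(a,b)=g({\rm IP}(a,b))$.

## 7 Conclusions

The complexity of static designs is a simple geometric quantity. The complexity of adaptive sampling is PSPACE-hard to locate within essentially the whole factor $\sqrt d$ that adaptivity can save. Tight characterizations of the usual kind must therefore assume some structure in the arm set, and efficient linear optimization is not enough.

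Our results concern the worst case over $\theta$ on a fixed arm set, and they leave room for exact answers on natural families. The regret separation is proved at the horizon $d^{3/2}$. Its optimal exponent, and the behavior as $T\to\infty$, remain open.

## A Proofs for the Arm Sets

**Proof of Lemma 2.** Fix a half, and let $\|y\|$ denote the distance from $y$ to $\mathbb Z$. Each of the four kinds of $\omega$ has probability $1/4$, and $\sin^2(\pi y)\ge4\|y\|^2$. Hence
$$\mathbb E\|u_z\|^2\le p^{-10},\qquad\mathbb E\Big\|\frac1p\sum_j\chi_ju_{z+jz'}\Big\|^2\le p^{-10}.$$
Round $u$ to integers. If the result violates (1) at $(z,z')$, then
$$\frac1p\le\Big\|\frac1p\sum_j\chi_ju_{z+jz'}\Big\|+\sum_j\|u_{z+jz'}\| .$$
By Markov's inequality, this has probability at most $p(q+3)p^{-5}\le p^{-3}$. Proposition 2 gives a polynomial $f$ that agrees with the rounded values outside a $2p^{-3}$ fraction of the points. Also, $\|u_z\|>1/4$ on at most a $16p^{-10}$ fraction. This proves existence.

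Suppose that $f,f'$ have the stated property for $u,u'$, with $|u-u'|_\infty<1/4$. Then they agree on at least a $1-6p^{-3}$ fraction of the points. Distinct polynomials agree on at most a $q/p\le1/10$ fraction, so $f=f'$. This proves uniqueness and local constancy. ∎

**Local decoding.** To recover $f(z)$, draw $z'$ uniformly and solve (1) using the rounded values of $u_{z+jz'}$ for $1\le j\le q+1$. Each of these points is uniform. If the coordinates are known with error less than $1/4$, the answer is wrong with probability at most $3(q+1)p^{-3}\le1/10$.

**Proof of Lemma 3.** (a) We have $0<|\omega|\le\pi p$. By Cauchy–Schwarz and the uniformity of $z+jz'$, we also have $\mathbb E(\omega^\top x)^2\le\pi^2p^{2-m}|x|^2$. So $\mathbb E(\rho\,\omega^\top x)^2\le20p^4|x|^2$, which gives
$$|\nabla t|\le5p^2,\qquad\|\nabla^2t\|\le40p^4 .$$

By Lemma 2, near every point $F$ is $\psi(p^{10}t)$ times a constant in $[0,1]$. On $[0,\infty)$ we have $|\psi'|\le6$ and $|\psi''|\le24$. Thus $F$ is $C^2$, with $|\nabla F|\le30p^{12}$ and $\|\nabla^2F\|\le840p^{24}$. Both bounds are at most $p^{25}$ for large $k$.

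By homogeneity, $\nabla^2h(\theta)$ annihilates $e=\theta/|\theta|$. For a unit vector $x\perp e$,
$$|\theta|\,x^\top\nabla^2h(\theta)x=1+c\big(F(e)-e^\top\nabla F(e)+x^\top\nabla^2F(e)x\big)\in[0,2].$$
So $h$ is convex on lines that avoid the origin, and by continuity on all lines. It is positively homogeneous and $|\theta|\le h(\theta)\le2|\theta|$. This gives $K$.

(b) Write the values of $f_a$ and $f_b$ in the two halves of $u$, as integers in $\{0,\dots,p-1\}$. Choose the spare coordinates so that each half has squared norm $\rho^2/2$. Then $e(a,b)=u/\rho$ is a unit vector with $t=0$ and ${\rm dec}=(a,b)$.

(c) The functions $t$ and $\nabla t$ are sums of polynomially many terms. An approximation of $t$ certifies either $t>p^{-10}/2$ or $t<p^{-10}$. In the first case $F$ vanishes nearby. In the second, a majority vote over all $z'$ in local decoding computes ${\rm dec}$. ∎

**Proof of Lemma 4.** We make $O(d)$ estimates in total, each with failure probability $d^{-4}$. This costs only factors $\log d\lesssim1$. We argue on the event that all of them succeed.

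We first estimate $h(\theta)$ in one block within ε, using $\lesssim n/\varepsilon^2$ pulls. All unit vectors of the block are arms.

*Step 1: large parameters.* This step is skipped if $\theta$ is known to be bounded, since then $|\theta|\le1$. Otherwise $\varepsilon\le1/d$.

Pull each basis vector $\lesssim\varepsilon^{-2}$ times to obtain $\hat\theta=\theta+\xi$ with $|\xi|\le\varepsilon\sqrt n/2$ and, if $\theta\ne0$, $|\nabla h(\theta)^\top\xi|\le\varepsilon/2$. If $|\hat\theta|\ge3/2$, the segment from $\theta$ to $\hat\theta$ stays outside the open unit ball. Lemma 3(a) then gives
$$|h(\hat\theta)-h(\theta)|\le\varepsilon/2+|\xi|^2\le\varepsilon,$$
and we return $h(\hat\theta)$. Otherwise $|\theta|\le2$, and we continue.

*Step 2: the norm.* Proposition 1 gives $r\in[0,2]$ within $\varepsilon/8$ of $|\theta|$. If $r\le\varepsilon/4$, return 0. Otherwise put $e=\theta/r$. Since $cF$ is 1-Lipschitz,
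$$\big|r(1+cF(e))-h(\theta)\big|\le3\,\big|r-|\theta|\big|\le3\varepsilon/8 .$$
It remains to estimate $F(e)$ within $\alpha=\varepsilon/(4r)\le1$.

Let $u=\rho e$. For any possible $\omega$, pull $\omega/|\omega|$ exactly $\lceil(\pi p\rho/r)^2\rceil\lesssim n/r^2$ times. Rescaling the average gives a *reading* $y\sim\mathcal N(\omega^\top u,\varsigma^2)$ with known $\varsigma\le1$. We will use $\lesssim\alpha^{-2}$ readings, and hence $\lesssim n/\varepsilon^2$ pulls.

*Step 3: the test.* The variable $(1-\exp(2\varsigma^2)\cos2y)/2$ is bounded by 5 and has mean $\sin^2(\omega^\top u)$. Averaging over fresh $\omega$, we obtain $\hat t\ge0$ within $\alpha p^{-10}/12$ of $t(e)$. Then $\hat\psi=\psi(p^{10}\hat t)$ is within $\alpha/2$ of $\psi(p^{10}t(e))$.

If $\hat\psi=0$, estimate $F(e)$ by 0. Otherwise $t(e)<p^{-10}$, so Lemma 2 applies.

*Step 4: the function.* With $O(p)$ readings, a coordinate $u_z$ is known with error less than $1/4$, except with probability $1/(10p)$. Local decoding therefore errs with probability at most $1/5$. A majority vote gives any bit of ${\rm dec}(e)$ from $\lesssim1$ readings. Each bit is decoded at most once and stored.

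Since $G$ is easy, we can estimate $G({\rm dec}(e))$ by a number in $[0,1]$ within $\alpha/2$. Multiplying by $\hat\psi$ gives the required estimate of $F(e)$.

*Choosing an arm.* Run this procedure in all $n$ blocks with accuracy $\varepsilon/4$, and select the block with the largest estimate. Its value is within $\varepsilon/2$ of the optimum.

In that block, $\lesssim n^2/\varepsilon^2$ pulls of basis vectors give $\hat\theta$ with $|\hat\theta-\theta|\le\varepsilon/8$. Return the best arm for $\hat\theta$. Since $K$ has diameter at most 4, this loses at most another $\varepsilon/2$. ∎

**Proof of Lemma 5.** Draw all block parameters independently as $R\,e(a,b)$ with $(a,b)\sim\nu_0$. The resulting parameter is bounded because $R\le1/2$. Count the zero arm as belonging to block 1.

Suppose that $\mathbb E\tau<nN_0/10$. Then some block $j$ receives at most $0.3N_0$ pulls in expectation and contains the output with probability at most $3/n$.

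Build a test that runs the strategy with the test's own parameter in block $j$ and simulates the other blocks. It rejects just before any pull or phase that would exceed $N_0$ pulls in block $j$. It accepts if the output lies outside block $j$. Under $\nu_0$, it accepts with probability at least $0.7-3/n$.

Under $\nu_1$, with probability at least $0.98$, block $j$ has value $R+2\varepsilon$ and every other block has value $R$. On that event, acceptance is an error of the strategy. So the test accepts with probability at most $0.12$, which contradicts (2).

Therefore $\mathbb E\tau\ge nN_0/10\gtrsim nI^2/\varepsilon^2$. The test uses no more phases than the strategy. ∎

**Proof of Lemma 6.** The transcript $y$ determines the arms pulled, so the Gaussian density factors as stated. Moreover, $-\log L_y$ is a quadratic function of $\theta$. Its Hessian $A_y\succeq0$ has trace $2\sum_t|x_t|^2\le8N_0$.

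For $\lambda>0$, let $M_y=\max_\theta L_y(\theta)e^{-\lambda|\theta|^2/2}$. Completing the square gives
$$\mathbb E_{\theta\sim\mathcal N(0,{\rm Id}/\lambda)}L_y(\theta)=M_y\det({\rm Id}+A_y/\lambda)^{-1/2}\ge M_y\,e^{-4N_0/\lambda}.$$
The left side integrates to 1 over $y$. Hence
$$\int\sup_{|\theta|\le R}L_y(\theta)\,dy\le\exp\big(\lambda R^2/2+4N_0/\lambda\big).$$
The best $\lambda$ gives the exponent $R\sqrt{8N_0}\le I$.

Normalize $\sup_{|\theta|\le R}L_y(\theta)$ to a probability density in $y$. The law of $Y$ under any $|\theta|\le R$ has relative entropy at most $I$ with respect to it. This bounds the mutual information. ∎

## B Proof of Theorem 2

Let $k$ be even, and let $M\in[k^m,2k^m]$ be a power of two. Consider maps $f_1,\dots,f_k:[M]\to[M]$. The string $a$ lists those of odd index, and $b$ lists those of even index. Put $v_0=1$ and $v_i=f_i(v_{i-1})$, and let $G$ be the parity of $v_k$. This function is easy, so Lemma 4 gives $N^*\lesssim d/\varepsilon^2$.

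For the lower bound we adapt the argument of [18]. Take the maps to be uniform, and let $\nu_i$ be their law conditioned on $G=i$. Set $I=M/k^3$, and consider a test with $k-1$ phases.

Let $Y_i=(Y_i^1,Y_i^2)$ be the observations of phase $i$, and put $H_i=(Y_{\le i},v_{\le i})$. Let $\delta_i$ be the expected total variation distance between the law of $v_{i+1}$ given $H_i$ and the uniform law. Then $\delta_0=0$.

Fixing $v_1,\dots,v_{i-1}$ imposes separate conditions on $a$ and on $b$, and the likelihood factors. Hence $(a,Y_i^1)$ and $(b,Y_i^2)$ are independent given $H_{i-1}$.

Suppose $i$ is odd; the even case is symmetric. Given $H_{i-1}$, the pointer $v_i$ is a function of $a$. So the law of $v_{i+1}$ given $H_i$ is the law of $f_{i+1}(v)$ given $(H_{i-1},Y_i^2)$, evaluated at $v=v_i$. Let $\phi(v)\in[0,1]$ be the distance of the latter law from uniform. Since $v_i$ is independent of $Y_i^2$ given $H_{i-1}$,
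$$\delta_i\le\delta_{i-1}+\frac1M\sum_v\mathbb E\phi(v).$$

The entries of $f_{i+1}$ are independent. By Lemma 6, their mutual informations with $(H_{i-1},Y_i^2)$ sum to at most $I+k\ln M$. Pinsker's and Jensen's inequalities give
$$\delta_{k-1}\le k\sqrt{(I+k\ln M)/M}\to0 .$$

The test's decision is a function of $H_{k-1}$. Its acceptance probabilities under $\nu_0$ and $\nu_1$ therefore differ by at most $4\delta_{k-1}$. Lemma 5 yields
$$N^*_{k-1}\gtrsim nM^2/\varepsilon^2\gtrsim d^{3/2}/\varepsilon^2 .$$

For large $m$ we have $k^{2m}\le d\le k^{3m}$ and $1/d\le c/4$, and every factor $k^C$ is at most $d^\eta$. Take $\gamma=1/(4m)$. ∎

## C Proof of Theorem 1

**Proof of Lemma 7.** (a) Suppose that curve $i+1$ of $B$ is honest. By (3)–(5), $y_i^A$ and $P_i\circ\gamma_i^A$ agree at $\Delta D$ points. Both have degree less than $\Delta D$, so curve $i$ of $A$ is honest.

Thus every dishonest curve of $A$ at a level $0\le i<\ell$ forces a dishonest curve of $B$ at level $i+1$. Level $\ell$ of $A$ is honest. The auxiliary level 0 is dishonest, because $P_0=0$. So $B$ has at least one more dishonest curve than $A$.

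(b) Choose the $\gamma_i^A$ independently and uniformly among maps of degree less than $D$. Given these, choose the $\gamma_i^B$ independently and uniformly among maps of degree less than $D'$ that satisfy (4). Make all curves honest. Since $P_0=1$, equation (3) gives (5), so $A\to B$.

Given $A$, each $\gamma_i^B$ has the form
$$\text{(a fixed interpolant)}+\prod_{j=1}^{2\Delta D}(z-j)\cdot\text{(a uniform map of degree less than }D).$$
The product is nonzero at every table point. Hence any $D$ table values of $\gamma_i^B$ are independent and uniform given $A$. Any $D$ table values of $\gamma_i^A$ are also independent and uniform.

In either orientation, therefore, any $D$ entries are independent pairs $(x,P_i(x))$, where $x$ is uniform and $i$ is the entry's level.

Finally, at most one of the $|\mathbb F|^{vD}$ choices of $\gamma_1^B$ has degree less than $D$. This bounds the probability of $B\to A$. ∎

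**Proof of Lemma 8.** (a) Suppose that $\sigma$ is nearly valid. In a table of level $i$, call an entry $(x,y)$ wrong if $y\ne P_i(x)$.

If the decoded curve is honest, at most $1/10$ of the entries are wrong. If it is dishonest, $y_i-P_i\circ\gamma_i$ has fewer than $M/10$ roots, so at least $8/10$ are wrong. Sampling $O(\log(k/\delta))$ entries of each table therefore identifies all dishonest curves with probability $1-\delta/2$. Evaluating $P_i$ may take exponential time, but it reads no input bits.

By Lemma 7(a), each key bit is the index of the stack with fewer dishonest curves. We thus obtain a guess $\hat s$ that equals the decoded key with probability $1-\delta/2$.

If $\sigma$ is not nearly valid, every key has score $0=g(\zeta)$, so the guess does not matter.

In both cases it suffices to estimate ${\rm score}(\hat s)$. We read the first $\kappa$ bits of $\pi_{\hat s}$ and sample $O((\upsilon\alpha)^{-2}\log(2/\delta))$ constraints. Each plaintext bit costs $\kappa+1$ reads.

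(b) Draw $k$ uniform orientation bits. For each, draw an independent pair from Lemma 7(b), and put $A$ in the position named by the bit. This defines $\sigma$. Let $s$ be the key formed from the orientation bits, and draw the $U_i$ uniformly.

Under $\mu_1$, choose $Z$ so that $\pi_s$ consists of $\kappa$ zeros, a correct proof for $\sigma$, and zero padding. Under $\mu_0$, draw $Z$ uniformly.

The decoded key equals $s$ except with probability $k2^{-D}$, which bounds $\mu_1(g\ne1)$. Under $\mu_0$ the plaintext for the decoded key is uniform, which bounds $\mu_0(g\ne0)$.

Fix a conjunction $C$. Call $s$ *good* if, whenever $C$ reads $Z[j]$, it leaves some $U_i[j+s_i]$ unread. A union bound shows that $s$ is bad with probability at most $D(D/L)^\kappa\le D2^{-\kappa}$.

Condition on orientation bits for which $s$ is good. Each bit of each $U_i$ affects exactly one bit of $Z$. Hence, under $\mu_1$, the bits of $(U,Z)$ read by $C$ are uniform and independent of $\sigma$. By Lemma 7(b), the bits of $\sigma$ read by $C$ have a law that does not depend on the orientation. So the conditional probability of $C$ is exactly $\mu_0(C)$. ∎

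**Proof of Theorem 1.** Take $k=\max(|\Psi|,k_0(m))$ and $G=g\circ{\rm IP}$, with $\beta$ as in Proposition 4. Then $W=\beta V$ satisfies $k^m\le W\lesssim k^m$. For fixed $m$, Lemma 3(c) gives a description of $\mathcal X_G$ in polynomial time.

*Case 1: $\Psi$ is false.* By Lemma 8(a), $G$ is easy, since a bit of $\zeta$ costs $2\beta$ reads. Lemma 4 gives $N^*\lesssim d/\varepsilon^2$.

For regret, run that strategy with $\varepsilon=d^{-1/6}$ and then play its output. With $T=d^{3/2}$, the regret is
$$\lesssim d/\varepsilon^2+(\varepsilon+2/d)T\lesssim d^{4/3}.$$

*Case 2: $\Psi$ is true.* Let $\nu_i$ draw $\zeta\sim\mu_i$ and then $(a,b)$ uniformly from ${\rm IP}^{-1}(\zeta)$. Since $2^\kappa$ grows faster than any power of $k$, these laws meet the conditions on $G$ in Lemma 5.

By Lemma 8(b), $\mathbb E_{\mu_1}J\ge(1-o(1))\,\mathbb E_{\mu_0}J$ for every $J$ as in Proposition 4. For large $k$, every product set $Q$ therefore satisfies
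$$\nu_1(Q)\ge0.99\,\nu_0(Q)-2^{-D}.$$
By integration over level sets, the same inequality holds for the expectations of $\phi_1(a)\phi_2(b)$, for any functions $\phi_1,\phi_2$ with values in $[0,1]$.

Take $I=D/2$. Apply this inequality to the two factors of Lemma 6, each divided by its maximum over $a$ or over $b$. For every transcript $y$, we get
$$\mathbb E_{\nu_1}L_y\ge0.99\,\mathbb E_{\nu_0}L_y-2^{-D}\sup_{|\theta|\le R}L_y(\theta).$$
Integrating over accepting transcripts gives
$$\mathbb P_{\nu_1}(\text{accept})\ge0.99\,\mathbb P_{\nu_0}(\text{accept})-2^{-D}e^{D/2}.$$
Averaging over the test's randomness proves (2). By Lemma 5, for every $\varepsilon\le c/4$, a strategy that is ε-correct on bounded parameters has
$$\mathbb E_\theta\tau\gtrsim nD^2/\varepsilon^2\gtrsim d^{3/2}/\varepsilon^2\tag{6}$$
for some bounded $\theta$.

Now take a $T$-round algorithm with worst-case regret $\mathcal R$, and return a uniformly random arm among those it pulled. By Markov's inequality, this is ε-correct on bounded parameters whenever $\varepsilon\ge10\mathcal R/T$. At $T=d^{3/2}$, inequality (6) forces $\mathcal R/T\gtrsim1$.

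Finally, $k\le d^{1/(2m)}$. Choose $m$ so large that $1/d\le c/4$ and all the factors $k^C$ are at most $d^\eta$. ∎

## D Proofs of the Corollaries and of Lemma 1

**Proof of Corollary 1.** Every expression can be approximated within a constant factor in polynomial time with an oracle from a fixed level of PH. This follows by induction on the number of operators. Maxima and minima of an approximation are computed one level higher. For averages, round the values to a common denominator and use relativized approximate counting [24]. The rounding is harmless, because nonzero values are at least $2^{-{\rm poly}}$.

Apply Theorem 1 with $\eta/3$ and $\varepsilon=1/d$. If $\Psi$ is false, then $\varepsilon^2\Gamma\le d^{1+\eta/3}$. If $\Psi$ is true, then $\varepsilon^2\Gamma\ge d^{1+2\eta/3}$. A PSPACE-complete problem would therefore lie in PH. The argument for regret is the same. ∎

**Proof of Corollary 2.** Use the same parameters. If $\Psi$ is false, the strategy has $\varepsilon^2\mathbb E_\theta\tau\le d^{3/2-2\eta/3}$ for every $\theta$. If $\Psi$ is true, (6) gives a bounded $\theta$ with $\varepsilon^2\mathbb E_\theta\tau\ge d^{3/2-\eta/3}$.

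The running time is polynomial, so by Pinsker's inequality, rounding $\theta$ to polynomially many bits changes $\mathbb E_\theta\tau$ by less than 1. Merlin sends the rounded parameter. Arthur estimates $\mathbb E_\theta\tau$ by simulation. This is an MA protocol for the truth of $\Psi$. ∎

**Proof of Lemma 1.** Consider an ε-correct strategy with $N=\sup_\theta\mathbb E_\theta\tau<\infty$.

*First bound.* Let $A=\mathbb E_0\sum_{t\le\tau}x_tx_t^\top$, and let $y$ be a difference of two arms. If $y^\top\theta=3\varepsilon$, no arm is ε-optimal for both $\theta$ and $-\theta$. So for one of these two parameters, the output under parameter 0 is correct with probability at most $1/2$. Data processing gives
$$\theta^\top A\theta/2\ge{\rm kl}(1/2,9/10)\ge1/2 .$$
Hence $y$ lies in the range of $A$, and $y^\top A^+y\le9\varepsilon^2$.

Average over $y=x-x'$, with $x,x'$ drawn independently from the normalized expected allocation. Since ${\rm rank}\,A\ge d-1$, this gives
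$$9\varepsilon^2N\ge2({\rm rank}\,A-1)\ge2(d-2).$$

*Second bound.* By the Kiefer–Wolfowitz theorem, we may choose coordinates in which a $G$-optimal design has matrix ${\rm Id}/d$ and all arms have norm at most 1. Let $\bar w=\mathbb E\max_xx^\top\xi$, so that $w^2\le d\bar w^2$.

Suppose $\bar w\ge8$, and draw $\theta\sim\mathcal N(0,\varsigma^2{\rm Id})$ with $\varsigma=4\varepsilon/\bar w$. The optimal value has mean $\varsigma\bar w$ and variance at most $\varsigma^2$. So the output satisfies $\hat x^\top\theta\ge\varsigma\bar w/4$ with probability at least $1/2$.

The posterior is Gaussian, with covariance $\Sigma=(\varsigma^{-2}{\rm Id}+\sum_tx_tx_t^\top)^{-1}$. Its mean $\bar\theta$ satisfies
$$\mathbb E|\bar\theta|^2=\mathbb E\,{\rm tr}(\varsigma^2{\rm Id}-\Sigma)\le\varsigma^4N .$$
Therefore
$$\varsigma^2\bar w^2/32\le\mathbb E(\hat x^\top\theta)^2\le\varsigma^4N+\varsigma^2,$$
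which gives $\varepsilon^2N\ge\bar w^4/1024$.

Together, the two bounds give
$$\varepsilon^2N=\Omega(d+\bar w^4)=\Omega\big(\sqrt d\,(1+\bar w^2)\big)=\Omega\big((d+w^2)/\sqrt d\big).\qquad∎$$
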